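\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Convergence Proof for Single-Loop\\ Decentralized Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SLDBO algorithm of Dong, Ma, Yang and Yin solves decentralized bilevel problems with a strongly convex lower level. Its stationarity and consensus errors converge at the rate $O(1/K)$, however different the agents' data may be. This paper gives a short proof of that theorem. We rescale the problem, treat the three variables of each agent as one vector, and compare the $\ell_2$ norms of the error sequences by the triangle inequality. The theorem then follows from three linear inequalities in three numbers, and no Lyapunov function has to be found. The proof is self-contained, keeps the algorithm and the assumptions unchanged, and covers every step size allowed by the original theorem.
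\end{abstract}

\section{Introduction}

Bilevel optimization (BO) models learning tasks, such as hyperparameter tuning, in which the objective depends on the solution of a second optimization problem. In decentralized bilevel optimization (DBO), both objectives are shared among the $n$ agents of a network:
\begin{equation}\label{DBO}
\min_{x\in\R^p}\ \Phi(x):=F(x,y^*(x)),\quad \mathrm{s.t.}\quad y^*(x)=\arg\min_{y\in\R^q}f(x,y).
\end{equation}
Here $F=\frac1n\sum_{i=1}^nF_i$ and $f=\frac1n\sum_{i=1}^nf_i$, and agent $i$ knows only $F_i$ and $f_i$. For smooth data with $f(x,\cdot)$ strongly convex, the implicit function theorem gives the hypergradient
\begin{equation}\label{hg}
\begin{aligned}
\nabla\Phi(x)&=\nabla_1F(x,y^*(x))-\nabla^2_{12}f(x,y^*(x))\,v^*(x),\\
v^*(x)&:=[\nabla^2_{22}f(x,y^*(x))]^{-1}\nabla_2F(x,y^*(x)).
\end{aligned}
\end{equation}
No agent can compute $y^*(x)$ or $v^*(x)$ alone. The early DBO methods \cite{chen2022,chen2023} approximate the hypergradient with inner loops. Dong, Ma, Yang and Yin \cite{dong} removed these loops by combining the SOBA framework of Dagr\'eou et al.\ \cite{dagreou} with gradient tracking \cite{xu,dilorenzo,nedic} and a projection. They proved that the resulting algorithm, SLDBO, converges at the rate $O(1/K)$ with no assumption on data heterogeneity.

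The proof in \cite{dong} is long. Eleven lemmas estimate the nine terms of a Lyapunov function. Eight weights are then chosen, and the signs of nine coefficients must be checked against 27 upper bounds on the step sizes. The recent snapshot variant of SLDBO \cite{yin} is analyzed along the same lines. The works \cite{niu,kong,zhu} study other single-loop DBO algorithms, with stochastic gradients. We know of no earlier simplification of the proof for SLDBO.

Our proof is a small-gain argument, and it draws on the following earlier ideas.
\begin{itemize}
\item (Gradient tracking.) For single-level problems, Xu et al.\ \cite{xu} compare truncated $\ell_2$ norms of error sequences, and Nedi\'c, Olshevsky and Shi \cite{nedic} close a cycle of norm inequalities by the small-gain theorem. It is also customary to view a tracking method as a perturbed centralized method; see \cite{dilorenzo,carnevale}.
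\item (Small gain in BO.) Li et al.\ \cite{li} use the small-gain theorem to prove linear convergence of a centralized single-loop method when $\Phi$ is strongly convex.
\item (Unsquared recursions.) For centralized nonconvex problems, Dizon and Valkonen \cite{dizon} control the lower-level and adjoint errors by perturbed contraction inequalities. Zhou et al.\ \cite{zhou} obtain sharper rates by unrolling such inequalities before squaring them. These are the closest precedents for our Lemma \ref{lem:lower}.
\end{itemize}
We do not invoke any theorem from these papers.

\paragraph{Main contributions.}
We prove the convergence theorem of \cite{dong} with four short lemmas. Three observations make this possible. First, SLDBO is invariant under separate rescalings of $F$ and $f$, so that the condition number is the only constant of the objectives that enters the estimates. Second, the network analysis does not need to distinguish $x$, $y$ and $v$: two recursions replace the six used in \cite{dong}. Third, we measure the distance to $y^*$ and $v^*$ from the agents' own iterates instead of from their averages. Neither mixing nor projection increases this distance, so one argument serves for both $y$ and $v$. The proof needs three step size conditions, and a separate calculation confirms that those of \cite{dong} imply them.

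\paragraph{Notation.}
Subscripts $1$ and $2$ on $\nabla$ refer to differentiation in $x$ and $y$. Vectors carry the Euclidean norm and matrices the operator norm. As in \cite{dong}, the optimal value $F^*$ of \eqref{DBO} is finite, and Lipschitz constants are taken to be positive. Statements and equation numbers quoted from \cite{dong} refer to its arXiv version.

\section{The Single-Loop Algorithm for Decentralized Bilevel Optimization}

This section recalls the setting and the algorithm of \cite{dong}.

\subsection{Assumptions}

\begin{assumption}\label{A1}
For each $i=1,\ldots,n$:
\begin{enumerate}[(a)]
\item $f_i(x,\cdot)$ is $\sigma$-strongly convex for every $x$, where $\sigma>0$;
\item $F_i$ is $L_{F,0}$-Lipschitz and $\nabla F_i$ is $L_{F,1}$-Lipschitz;
\item $f_i$ is twice differentiable, $\nabla f_i$ is $L_{f,1}$-Lipschitz and $\nabla^2f_i$ is $L_{f,2}$-Lipschitz.
\end{enumerate}
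\end{assumption}

\begin{assumption}[Network topology]\label{A2}
The mixing matrix $W=(w_{ij})\in\R^{n\times n}$ is nonnegative, symmetric and doubly stochastic, and $w_{ij}=0$ for distinct agents that are not neighbors. Its eigenvalues $1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_n$ satisfy $\rho:=\max\{|\lambda_2|,|\lambda_n|\}<1$.
\end{assumption}

\subsection{The SLDBO Algorithm}

Define
\begin{equation}\label{constants}
r_v:=L_{F,0}/\sigma,\qquad L_1:=L_{F,1}+L_{f,2}r_v,\qquad \kappa:=L_{f,1}/\sigma\ge1,
\end{equation}
and let $\cP_{r_v}$ be the projection onto the ball $\{v:\|v\|\le r_v\}$. By \eqref{hg}, this ball contains $v^*(x)$ for every $x$. We run Algorithm \ref{alg} with step sizes $\alpha,\beta,\eta>0$ such that
\begin{equation}\label{steps}
\max\{\beta,\eta\}\le\frac{1-\rho}{18L_{f,1}},\qquad
\rho\max\{\beta,\eta\}\le\frac{(1-\rho)^2}{120\,\kappa L_{f,1}},\qquad
\alpha\le\frac{\sigma\min\{\beta,\eta\}}{28\,\kappa^2L_1}.
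\end{equation}

\begin{algorithm}[ht]
\caption{SLDBO \cite{dong}}\label{alg}
\textbf{Input:} step sizes $\alpha,\beta,\eta$ and points $(x_i^0,y_i^0,v_i^0)$ with $\|v_i^0\|\le r_v$.\\
Set $d_{\diamond,i}^{-1}=t_{\diamond,i}^{-1}=0$ for $\diamond\in\{x,y,v\}$. For $k=0,1,\ldots$, every agent $i$ computes
\begin{align*}
d_{x,i}^k&=\nabla_1F_i(x_i^k,y_i^k)-\nabla^2_{12}f_i(x_i^k,y_i^k)v_i^k,\\
d_{y,i}^k&=\nabla_2f_i(x_i^k,y_i^k),\\
d_{v,i}^k&=\nabla_2F_i(x_i^k,y_i^k)-\nabla^2_{22}f_i(x_i^k,y_i^k)v_i^k,\\
t_{\diamond,i}^k&=\sum\nolimits_jw_{ij}t_{\diamond,j}^{k-1}+d_{\diamond,i}^k-d_{\diamond,i}^{k-1},\qquad\diamond\in\{x,y,v\},\\
x_i^{k+1}&=\sum\nolimits_jw_{ij}(x_j^k-\alpha t_{x,j}^k),\qquad
y_i^{k+1}=\sum\nolimits_jw_{ij}(y_j^k-\beta t_{y,j}^k),\\
v_i^{k+1}&=\cP_{r_v}\Big[\sum\nolimits_jw_{ij}(v_j^k+\eta t_{v,j}^k)\Big].
\end{align*}
\end{algorithm}

\begin{remark}\label{rem:inputs}
The iteration is that of \cite{dong}, but more inputs are allowed.
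\begin{enumerate}[(i)]
\item All step sizes satisfying \cite[(62)]{dong} satisfy \eqref{steps}; see Lemma \ref{lem:compare}.
\item In \cite{dong} the agents start from a common point. Here they need not.
\end{enumerate}
\end{remark}

\section{Convergence Rate Results for SLDBO}

By Remark \ref{rem:inputs}, the following statement contains \cite[Theorem 3.1]{dong}.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{steps} hold. Write $\bar x^k,\bar y^k,\bar v^k$ for the averages over the agents of the iterates of Algorithm \ref{alg}. There is a constant $M$ such that, for all $K\ge1$:
\begin{description}
\item[(a) Stationarity.] $\displaystyle\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(\bar x^k)\|^2\le\frac MK$.
\item[(b) Consensus Error.] $\displaystyle\frac1K\sum_{k=0}^{K-1}\frac1n\sum_{i=1}^n\big(\|x_i^k-\bar x^k\|^2+\|y_i^k-\bar y^k\|^2+\|v_i^k-\bar v^k\|^2\big)\le\frac MK$.
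\end{description}
In particular, the minimum over $0\le k\le K-1$ of $\|\nabla\Phi(\bar x^k)\|^2$, and of each of the three consensus errors, is $O(1/K)$.
\end{theorem}

The size of $M$ is given in Remark \ref{rem:constant}. For fixed objectives and $\rho\to1$, condition \eqref{steps} allows all three step sizes to be of order $(1-\rho)^2$, whereas \cite[(62)]{dong} forces $\alpha,\eta=O((1-\rho)^4)$. A quadratic dependence on $1-\rho$ was obtained for a different algorithm in \cite{niu}. Condition \eqref{steps} also admits $\rho=0$.

\medskip
\noindent\textbf{Roadmap of the Proof.}
The complete proof is in the Appendix. It follows three sequences: the disagreement $\tau_k$ among the trackers, the distance $e_k$ from the agents to the point $(\bar x^k,y^*(\bar x^k),v^*(\bar x^k))$, and the speed $d_k=\|\bar x^{k+1}-\bar x^k\|/\alpha$. Let $[\tau]$, $[e]$ and $[d]$ be their $\ell_2$ norms over $0\le k<K$, and let $\ell=\sqrt5\,\kappa$. After rescaling we show that, up to additive constants independent of $K$,
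\begin{equation}\label{three}
20\ell[\tau]\lesssim[d]+\ell[e],\qquad
\ell[e]\lesssim4\ell[\tau]+\tfrac13[d],\qquad
\tfrac67[d]\lesssim\ell[e].
\end{equation}
The first inequality comes from mixing, the second from strong convexity, and the third from descent on $\Phi$. The first two give $\ell[e]\lesssim\frac23[d]$. Since $\frac23<\frac67$, the third then bounds all three norms uniformly in $K$.

\section{Concluding Remarks}

The convergence of SLDBO reduces to the three inequalities \eqref{three}. The proof also explains why heterogeneity is harmless. The projection keeps the iterates in a set on which every local direction is Lipschitz, and after the first step the trackers receive only increments of these directions. Strong convexity is used only for the average $f$, and Lipschitz continuity of the $F_i$ only to ensure $\|v^*(x)\|\le r_v$. Assumption \ref{A1} may therefore be relaxed in these two respects, as it is in \cite{yin}. We have not considered stochastic gradients.

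\appendix

\section{Proof of the Convergence Results}

Sections \ref{sec:basic}--\ref{sec:rate} prove Theorem \ref{main}. Section \ref{sec:compare} compares \eqref{steps} with the step sizes of \cite{dong}.

\subsection{Notation, Constants and Basic Lemmas}\label{sec:basic}

\paragraph{Rescaling.}
Replace $(F_i,f_i)$ by $(F_i/L_1,f_i/\sigma)$, replace $(\alpha,\beta,\eta)$ by $(L_1\alpha,\sigma\beta,\sigma\eta)$, and multiply $r_v$ and all $v_i^k$ by $\sigma/L_1$. The directions $d_x,d_y,d_v$ and their trackers are then divided by $L_1,\sigma,L_1$ respectively. Thus the updates of Algorithm \ref{alg} and condition \eqref{steps} still hold, and only the value of $M$ is affected. We may therefore assume that
\[
\sigma=L_1=1,\qquad L_{f,1}=\kappa.
\]
With $\ell:=\sqrt5\,\kappa$, $\gamma:=\max\{\beta,\eta\}$ and $\mu:=\min\{\beta,\eta\}$, condition \eqref{steps} gives
\begin{equation}\label{steps2}
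\frac{\gamma\ell}{1-\rho}\le\frac18,\qquad
\frac{\rho\gamma\ell^2}{(1-\rho)^2}\le\frac1{24},\qquad
\frac{4\kappa\ell\alpha}{\mu}\le\frac13,
\end{equation}
as well as $\alpha\le\gamma\le1/\kappa$ and $\kappa^2\alpha\le1/28$.

\paragraph{One variable per agent.}
Write $z=(x,y,v)$, and let $\cP$ be the projection onto the convex set $\cZ:=\{z:\|v\|\le r_v\}$. Define
\[
g_i(z):=\big(\nabla_1F_i-\nabla^2_{12}f_i\,v,\ \ \nabla_2f_i,\ \ \nabla^2_{22}f_i\,v-\nabla_2F_i\big),\qquad
g=(g_x,g_y,g_v):=\frac1n\sum_{i=1}^ng_i,
\]
with derivatives taken at $(x,y)$. The point $z^*(x):=(x,y^*(x),v^*(x))$ lies in $\cZ$, and by \eqref{hg},
\begin{equation}\label{zero}
g(z^*(x))=(\nabla\Phi(x),0,0).
\end{equation}
The estimates in the first lemma are of a standard kind; compare \cite{ghadimi}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item The maps $g_i$ and $g$ are $\ell$-Lipschitz on $\cZ$.
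\item If $z\in\cZ$, $z'=(x',y',v')=z^*(x')$ and $0<\lambda\le1/\kappa$, then
\begin{align*}
\|y-\lambda g_y(z)-y'\|&\le(1-\lambda)\|y-y'\|+\lambda\kappa\|x-x'\|,\\
\|v-\lambda g_v(z)-v'\|&\le(1-\lambda)\|v-v'\|+\lambda\big(\|x-x'\|+\|y-y'\|\big).
\end{align*}
\item The maps $y^*$, $v^*$ and $\nabla\Phi$ are Lipschitz with constants $\kappa$, $2\kappa$ and $4\kappa^2$ respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a).} Let $z,z'\in\cZ$ and $\delta:=\|(x,y)-(x',y')\|$. Since $L_{F,1}+L_{f,2}r_v=1$ and $\|\nabla^2f_i\|\le\kappa$, the three blocks of $g_i(z)-g_i(z')$, and hence those of $g(z)-g(z')$, have norms at most
\begin{equation}\label{blocks}
\delta+\kappa\|v-v'\|,\qquad\kappa\delta,\qquad\delta+\kappa\|v-v'\|.
\end{equation}
Their squares sum to at most $(2+3\kappa^2)\|z-z'\|^2\le\ell^2\|z-z'\|^2$.

\textbf{(b).} We have
\[
g_y(z)=H_1(y-y')+g_y(x,y',v'),\qquad g_v(z)=H_2(v-v')+g_v(x,y,v'),
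\]
where $H_1$ is the mean of $\nabla^2_{22}f(x,\cdot)$ on the segment from $y'$ to $y$, and $H_2=\nabla^2_{22}f(x,y)$. Both matrices have eigenvalues in $[1,\kappa]$, so $\|I-\lambda H_j\|\le1-\lambda$. Since $g_y$ and $g_v$ vanish at $z'$, \eqref{blocks} gives $\|g_y(x,y',v')\|\le\kappa\|x-x'\|$ and $\|g_v(x,y,v')\|\le\|x-x'\|+\|y-y'\|$.

\textbf{(c).} Take $z=z^*(x)$ in (b). Then $g_y(z)=g_v(z)=0$, so $\|y-y'\|\le\kappa\|x-x'\|$ and $\|v-v'\|\le(1+\kappa)\|x-x'\|$. By \eqref{zero} and \eqref{blocks}, $\|\nabla\Phi(x)-\nabla\Phi(x')\|\le(1+\kappa)^2\|x-x'\|$. Finally, $1+\kappa\le2\kappa$.
\end{proof}

\paragraph{Norms over the agents.}
For an array $U=(u_1,\ldots,u_n)$ of vectors, let $\bar u$ be its average and put $\|U\|^2:=\frac1n\sum_i\|u_i\|^2$ and $(WU)_i:=\sum_jw_{ij}u_j$. We identify a vector $u$ with the array $(u,\ldots,u)$. The identity $\|U-u\|^2=\|U-\bar u\|^2+\|\bar u-u\|^2$ and Assumption \ref{A2} give, for every $u$,
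\begin{equation}\label{mix}
\|U-\bar u\|\le\|U-u\|,\qquad\|WU-\bar u\|\le\rho\|U-u\|,\qquad\|WU-u\|\le\|U-u\|.
\end{equation}

\paragraph{Norms over time.}
For a nonnegative sequence $(u_k)$, put $[u]:=(\sum_{k=0}^{K-1}u_k^2)^{1/2}$. We write $A\lesssim B$ if $A\le B+C$ with $C$ independent of $K$. Only an \emph{additive} constant is hidden. All our norms are finite, so these inequalities may be added and rearranged in the usual way.

\begin{lemma}\label{lem:sum}
If $0<\lambda\le1$ and two nonnegative sequences satisfy $u_{k+1}\le(1-\lambda)u_k+h_k$ for $k\ge0$, then $[u]\le u_0/\sqrt\lambda+[h]/\lambda$. In particular, $[u]\lesssim[h]/\lambda$.
\end{lemma}

\begin{proof}
With $h_k:=0$ for $k<0$, we have $u_k\le(1-\lambda)^ku_0+\sum_{j\ge0}(1-\lambda)^jh_{k-1-j}$. Apply the triangle inequality for $[\,\cdot\,]$. Delaying $h$ does not increase its norm, and $\sum_j(1-\lambda)^{2j}\le\sum_j(1-\lambda)^j=1/\lambda$.
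\end{proof}

\subsection{Consensus Error of Algorithm \ref{alg}}

Let $Z^k$ and $T^k$ be the arrays with entries $z_i^k=(x_i^k,y_i^k,v_i^k)\in\cZ$ and $(t_{x,i}^k,t_{y,i}^k,-t_{v,i}^k)$. Put $S^k:=WT^k$, $G^k:=(g_i(z_i^k))_{i=1}^n$ and $\Gamma:=\mathrm{diag}(\alpha I,\beta I,\eta I)$. The maps $\cP$, $\Gamma$ and $g$ act on arrays entry by entry. Algorithm \ref{alg} becomes
\begin{equation}\label{compact}
Z^{k+1}=\cP(WZ^k-\Gamma S^k),\qquad S^{k+1}=W(S^k+G^{k+1}-G^k),\qquad S^0=WG^0.
\end{equation}
Averaging over the agents gives $\bar s^k=\frac1n\sum_ig_i(z_i^k)$ by induction, and $\bar x^{k+1}=\bar x^k-\alpha\bar s_x^k$, where $\bar s_x^k$ is the $x$-block of $\bar s^k$. Define
\[
c_k:=\|Z^k-\bar z^k\|,\qquad\tau_k:=\|S^k-\bar s^k\|,\qquad e_k:=\|Z^k-z^*(\bar x^k)\|,\qquad d_k:=\|\bar s_x^k\|.
\]
By Lemma \ref{lem:basic}(a), $\|\bar s^k-g(z)\|\le\ell\|Z^k-z\|$ for all $z\in\cZ$. The choices $z=\bar z^k$ and $z=z^*(\bar x^k)$ yield
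\begin{equation}\label{mean}
\|\bar s^k-g(\bar z^k)\|\le\ell c_k,\qquad\|\bar s^k-(\nabla\Phi(\bar x^k),0,0)\|\le\ell e_k.
\end{equation}

\begin{lemma}\label{lem:network}
We have $8\ell[c]\lesssim[\tau]$ and $20\ell[\tau]\lesssim[d]+\ell[e]$.
\end{lemma}

\begin{proof}
As in \cite{choi}, we compare $Z^{k+1}$ with the projection of an average. By \eqref{mix}, \eqref{compact} and the nonexpansiveness of $\cP$,
\[
c_{k+1}\le\|Z^{k+1}-\cP(\bar z^k-\Gamma\bar s^k)\|\le\rho c_k+\gamma\tau_k.
\]
Lemma \ref{lem:sum} gives $[c]\lesssim\gamma[\tau]/(1-\rho)$, and the first claim follows from \eqref{steps2}.

Next, \eqref{mix} with $u=\bar s^k$ and Lemma \ref{lem:basic}(a) give
\[
\tau_{k+1}\le\rho\tau_k+\rho\ell\|Z^{k+1}-Z^k\|.
\]
The $(y,v)$-block of $\bar s^k$ has norm at most $\ell e_k$ by \eqref{mean}. Since $Z^k=\cP(Z^k)$, it follows that
\[
\|Z^{k+1}-Z^k\|\le\|WZ^k-Z^k\|+\gamma\|S^k\|\le2c_k+\gamma(\tau_k+d_k+\ell e_k).
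\]
Apply Lemma \ref{lem:sum}, insert $[c]\lesssim\gamma[\tau]/(1-\rho)$, and use \eqref{steps2}:
\[
\ell[\tau]\lesssim\frac{\rho\gamma\ell^2}{(1-\rho)^2}\big(3[\tau]+[d]+\ell[e]\big)\le\frac1{24}\big(3[\tau]+[d]+\ell[e]\big).
\]
The second claim follows because $24\ell-3\ge20\ell$.
\end{proof}

\subsection{Convergence Rate of Algorithm \ref{alg}}\label{sec:rate}

\begin{lemma}\label{lem:lower}
We have $\ell[e]\lesssim4\ell[\tau]+\frac13[d]$.
\end{lemma}

\begin{proof}
Rewrite \eqref{compact} as if each agent used the global direction $g$, up to an error:
\begin{equation}\label{perturbed}
Z^{k+1}=\cP\big(W(Z^k-\Gamma g(Z^k))-\Gamma\Xi^k\big),\qquad\Xi^k:=S^k-Wg(Z^k).
\end{equation}
By \eqref{mean}, \eqref{mix} and Lemma \ref{lem:basic}(a),
\[
\xi_k:=\|\Xi^k\|\le\|S^k-\bar s^k\|+\|\bar s^k-g(\bar z^k)\|+\|g(\bar z^k)-Wg(Z^k)\|\le\tau_k+2\ell c_k.
\]
Let $a_k$ and $b_k$ be the norms of the $y$-block and the $v$-block of $Z^k-z^*(\bar x^k)$. The $x$-block has norm at most $c_k$, so $e_k\le c_k+a_k+b_k$.

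Apply Lemma \ref{lem:basic}(b) to each entry of $Z^k-\Gamma g(Z^k)$, with $z'=z^*(\bar x^k)$. In each block of \eqref{perturbed}, neither $W$ nor $\cP$ increases the distance to $z'$. By Lemma \ref{lem:basic}(c), passing from $\bar x^k$ to $\bar x^{k+1}$ moves $y^*$ by at most $\kappa\alpha d_k$ and $v^*$ by at most $2\kappa\alpha d_k$. Hence
\begin{align*}
a_{k+1}&\le(1-\beta)a_k+\beta(\kappa c_k+\xi_k)+\kappa\alpha d_k,\\
b_{k+1}&\le(1-\eta)b_k+\eta(c_k+a_k+\xi_k)+2\kappa\alpha d_k.
\end{align*}
Lemma \ref{lem:sum} turns these into
\[
[a]\lesssim\kappa[c]+[\xi]+\frac{\kappa\alpha}\mu[d],\qquad
[b]\lesssim[c]+[a]+[\xi]+\frac{2\kappa\alpha}\mu[d].
\]
Since $1+\kappa\le\ell$, we obtain
\[
[e]\lesssim2(1+\kappa)[c]+3[\xi]+\frac{4\kappa\alpha}\mu[d]\le8\ell[c]+3[\tau]+\frac{4\kappa\alpha}\mu[d].
\]
Now use $8\ell[c]\lesssim[\tau]$, multiply by $\ell$, and apply \eqref{steps2}.
\end{proof}

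\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{lem:network} and \ref{lem:lower} give $\ell[e]\lesssim\frac15([d]+\ell[e])+\frac13[d]$, that is,
\begin{equation}\label{gain}
\ell[e]\lesssim\tfrac23[d].
\end{equation}
Since $\nabla\Phi$ is $4\kappa^2$-Lipschitz, $\|\nabla\Phi(\bar x^k)-\bar s_x^k\|\le\ell e_k$ by \eqref{mean}, and $\kappa^2\alpha\le1/28$, we have
\begin{align*}
\Phi(\bar x^{k+1})-\Phi(\bar x^k)
&\le-\alpha\langle\nabla\Phi(\bar x^k),\bar s_x^k\rangle+2\kappa^2\alpha^2d_k^2\\
&\le-\alpha d_k^2+\alpha\ell e_kd_k+\frac\alpha{14}d_k^2
\ \le\ \frac\alpha2\Big(\ell^2e_k^2-\frac67d_k^2\Big).
\end{align*}
Summing over $k<K$ gives $\frac67[d]^2\le\ell^2[e]^2+2(\Phi(\bar x^0)-F^*)/\alpha$. Take square roots and use \eqref{gain}:
\[
\tfrac67[d]\le\sqrt{\tfrac67}\,[d]\lesssim\ell[e]\lesssim\tfrac23[d].
\]
Thus $[d]$ is bounded independently of $K$, and so is $[e]$. Part (a) follows from $\|\nabla\Phi(\bar x^k)\|\le d_k+\ell e_k$, and part (b) from $c_k\le e_k$, which is the first inequality of \eqref{mix}.
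\end{proof}

\begin{remark}\label{rem:constant}
The only constants hidden by $\lesssim$ come from the term $u_0/\sqrt\lambda$ in Lemma \ref{lem:sum} and from the initial objective gap. If the agents start from a common point, then $c_0=0$. Keeping the remaining terms shows that, for the rescaled problem, $M$ can be taken to be an absolute constant times
\[
\frac{\Phi(\bar x^0)-F^*}{\alpha}+\frac{\kappa^2e_0^2}{\mu}+\frac{\kappa^2\tau_0^2}{1-\rho}.
\]
\end{remark}

\subsection{Comparison with the Original Step Sizes}\label{sec:compare}

We return to the unscaled problem and write $L=L_{f,1}$. The conditions \cite[(62)]{dong} can hold only if $\rho>0$. They involve the constants
\[
C=3\max\{L_1^2,L^2\},\quad L_v=(1+\kappa)L_1,\quad a_7=\frac{2\rho^2}{(1-\rho)^2},\quad
a_8=\max\Big\{\frac{30\rho^4}{(1-\rho)^3},\frac{15\rho^2}{2(1-\rho)}\Big\},
\]
and they include the following eight bounds:
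\begin{gather}
\beta<B_1:=\frac{4\sigma(1-\rho)}{75L^2},\qquad\beta<B_2:=\frac{\sigma(1-\rho)}{128Ca_7},\label{oldb}\\
\eta<\frac{\rho(1-\rho)}{\sqrt{360Ca_8}},\qquad\eta^2<\frac{\sigma(1-\rho)\beta}{896Ca_8},\qquad\eta<\frac{\sigma\beta}{60L_1^2},\label{olde}\\
\alpha<\frac{\sigma^3\eta}{40L_v^2},\qquad\alpha<\frac{\sigma\eta}{20L^2},\qquad\alpha<\frac{\sigma^3\beta}{40L^2}.\label{olda}
\end{gather}

\begin{lemma}\label{lem:compare}
Positive step sizes that satisfy \eqref{oldb}--\eqref{olda} satisfy \eqref{steps}.
\end{lemma}

\begin{proof}
We have $a_8\ge a_7$: use the first entry of the maximum if $\rho\ge\frac12$, and the second otherwise. Hence $Ca_8\ge Ca_7\ge6L^2\rho^2/(1-\rho)^2$. The first bounds in \eqref{oldb} and \eqref{olde} now give $\beta,\eta\le(1-\rho)/(18L)$, which is the first condition in \eqref{steps}. The second bound in \eqref{olde} gives $\eta^2<\beta B_2$. Therefore
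\[
\max\{\beta,\eta\}^2<B_1B_2\le\frac{4\sigma^2(1-\rho)^4}{75\cdot768\,\rho^2L^4}=\Big(\frac{(1-\rho)^2}{120\,\rho\kappa L}\Big)^2,
\]
which is the second condition.

Multiplying the first two bounds in \eqref{olda} gives $\alpha^2<\sigma^2\eta^2/(800\kappa^4L_1^2)$, so $\alpha\le\sigma\eta/(28\kappa^2L_1)$. It remains to show that $\alpha\le\sigma\beta/(28\kappa^2L_1)$ when $\beta<\eta$. If $L_1\le1$, this follows from the last bound in \eqref{olda}. If $L_1>1$, then $\beta<\eta<\sigma\beta/(60L_1^2)$ forces $\sigma>1$, and
\[
\alpha<\frac{\sigma\eta}{20L^2}<\frac{\beta}{1200\,\kappa^2L_1^2}\le\frac{\sigma\beta}{28\,\kappa^2L_1}.\qedhere
\]
\end{proof}

\end{document}
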